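# How Much Do Learned Edges Add to a Monomial Library? Sharp Approximation Exponents for KANDy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KANDy architecture of Slote, Fish and Bollt replaces each coefficient of a regression library by a learned univariate function. We determine how much accuracy this can add when the library consists of the monomials of degree at most $d$, the edges are arbitrary continuous functions, and the target is a vector field on $[0,1]^n$ with geometrically decaying Taylor coefficients. Polynomial regression has worst-case error $\exp(-\Theta(d))$. We prove that KANDy has worst-case error $\exp(-d^{\gamma_n+o(1)})$, where $\gamma_2=4/3$, $\gamma_3=16/15$, and $\gamma_n=1$ for $n\ge4$. For $n\ge5$, learned edges save at most a constant factor in the degree. One explicit rational function attains the lower bounds, even in mean square. Forming the monomials from $1+x_i$ in place of $x_i$ leaves polynomial regression unchanged, but improves the KANDy error to $\exp(-\Theta(d^{n/(n-1)}))$ for every $n\ge2$.

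## Introduction

This work compares two ways of using a library of candidate terms to learn a dynamical system. Sparse regression (SINDy) [2] fits a linear combination of the terms. The Kolmogorov–Arnold Network for Dynamics (KANDy) [1] feeds them to a Kolmogorov–Arnold network (KAN) [3] with no hidden layer, so that each term passes through its own learned function. The motivation in [1] is that many governing laws, such as rational response terms in ecology, have infinitely many Taylor coefficients. A learned edge can absorb infinitely many of them at once.

A general analytic law, however, is not a finite sum of functions of library terms, and the question becomes one of approximation. We measure accuracy by the logarithm of the error, the natural scale when errors are amplified exponentially by a chaotic flow.

### Recent Work

Slote, Fish and Bollt [1] argue that KANDy depends less than sparse regression on the choice of library, and support this by experiments. Their theorems concern networks without lifted features. The first states that $xy$ has no continuous representation $h(u(x)+v(y))$ on the unit square. That obstruction comes from the coordinate axes, since logarithms give such a representation away from them. Related architectures learn the dictionary [4], treat higher-order equations [5], or apply sparse regression to each activation [6]. Ni et al. [7] prove lower bounds for spline KANs in terms of the number of spline coefficients. Such bounds do not apply to unrestricted edges.

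In logarithmic coordinates a function of a monomial is a ridge function. Density of ridge sums is governed by the forms that vanish on their directions, a principle due to Vostrecov and Kreines and extended by Lin and Pinkus [8]. On a ball, $M$ freely chosen directions give the Sobolev rate $M^{-s/(n-1)}$ [9, 10]. Here the directions are prescribed lattice points, and the cube becomes an unbounded orthant.

Our use of moments and Blaschke products comes from the classical proofs of Müntz's theorem [11]; see [12] for the multivariate density problem. Bárány, Harcos, Pach and Tardos [13] showed that $\Theta(d^{n/(n-1)})$ hyperplanes through the origin are necessary and sufficient to cover the lattice points of size at most $d$. We need a weighted form of their covering problem.

### Our Contribution

For analytic fields on the unit cube we (i) prove lower bounds valid for every choice of continuous edges on the monomial library, (ii) prove upper bounds that match them up to logarithmic factors in the exponent, and up to constant factors in the exponent when $n=2$ or $n\ge5$, and (iii) show that shifting the library improves the exponent in every dimension $n\ge2$. We know of no earlier rates for this model. Part (iii) mainly combines ideas from [8] and [13]. The main new arguments are in (i) and (ii).

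## Mathematical Background

We first define the models and the targets, and then recall three classical tools. Throughout, $n\ge2$ and $R>1$ are fixed, and $d$ is sufficiently large. The constants $c,C>0$, and those implied by $\lesssim$ and $\asymp$, depend only on $n$ and $R$. For vectors, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ is the maximum norm. We write $\mathbb N=\{0,1,\dots\}$.

### Zero-depth Models on a Monomial Library

Let $A_d=\{\beta\in\mathbb N^n:1\le|\beta|\le d\}$. One output of a KANDy model with the monomial library, or with the shifted library, ranges over

$$
\mathcal K_d=\Big\{\sum_{\beta\in A_d}\psi_\beta(x^\beta)\Big\},\qquad
\mathcal K_d^+=\Big\{\sum_{\beta\in A_d}\psi_\beta\big((1+x)^\beta\big)\Big\}.
$$

Here $(1+x)^\beta=\prod_i(1+x_i)^{\beta_i}$, and the $\psi_\beta$ are arbitrary continuous real functions. Different outputs have independent edges, so it suffices to approximate one component of the vector field. We write $\operatorname{dist}_\infty$ and $\operatorname{dist}_2$ for uniform and $L^2$ distance on $[0,1]^n$.

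### Analytic Vector Fields

Let $\mathcal F_R$ be the set of real series $\sum_\alpha f_\alpha x^\alpha$ with $|f_\alpha|\le R^{-|\alpha|}$. It contains

$$
f_R(x)=\prod_{i=1}^n\frac1{1-x_i/R}=\sum_{\alpha\in\mathbb N^n}R^{-|\alpha|}x^\alpha .
$$

The worst-case errors are

$$
E_d=\sup_{f\in\mathcal F_R}\operatorname{dist}_\infty(f,\mathcal K_d),\qquad
E_d^+=\sup_{f\in\mathcal F_R}\operatorname{dist}_\infty(f,\mathcal K_d^+).
$$

For polynomials of degree $d$ the corresponding error is $\exp(-\Theta(d))$, by Taylor truncation and Bernstein's theorem applied to $1/(1-x_1/R)$.

### Classical Tools

*Paley–Wiener theorem* [14, Ch. III]. Suppose $G$ is holomorphic on $\{\operatorname{Re}z_i>-1/2\text{ for all }i\}$ and $|G(z)|\le\prod_i|z_i+1|^{-1}$. Then

$$
G(z)=\int_{[0,1]^n}g(x)\,x^z\,dx\quad\text{for some }g\text{ with }\|g\|_{L^2}\le1. \tag{1}
$$

This is the usual statement after substituting $x_i=e^{-t_i}$. The norm bound uses $\int_{\mathbb R}(1/4+y^2)^{-1}dy=2\pi$.

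*Blaschke's inequality.* Suppose $g$ is holomorphic on $\operatorname{Re}\zeta>0$, satisfies $|g|\le1$, and vanishes at distinct points $\zeta_1,\dots,\zeta_N>0$. Then for $\lambda>0$,

$$
|g(\lambda)|\le\prod_j\frac{|\lambda-\zeta_j|}{\lambda+\zeta_j}\le\exp\Big(-2\sum_j\min\{\lambda/\zeta_j,\ \zeta_j/\lambda\}\Big). \tag{2}
$$

*Minkowski's theorem* [15]. The successive minima of a full-rank lattice $\Lambda\subset\mathbb R^m$ in the maximum norm satisfy $\lambda_1\cdots\lambda_m\le\det\Lambda$.

## Methods

Both bounds rest on duality. If a measure annihilates $\mathcal K_d$, then its moment function $z\mapsto\int x^z\,d\mu$ vanishes along the ray through each library exponent. We ask how large such a function can be at another exponent $\alpha$.

### Weighted Hyperplane Covers

A *cover* is a finite set of nonzero integer vectors, called normals, such that every $\beta\in A_d$ is orthogonal to one of them. Split a normal into its positive and negative parts, $b=b_+-b_-$, and put

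$$
p=b_+\cdot z+|b|,\qquad q=b_-\cdot z+|b|,\qquad
B_b(z)=\frac{\sqrt p-\sqrt q}{\sqrt p+\sqrt q}=\frac{b\cdot z}{(\sqrt p+\sqrt q)^2}.
$$

The *cost* of $b$ at $\alpha\in\mathbb N^n$ is $\kappa_b=\log(1/|B_b(\alpha)|)$. It is unchanged by $b\mapsto-b$. With $p,q$ evaluated at $\alpha$, the two formulas for $B_b$ give

$$
\kappa_b\le3\sqrt{q/p}\quad\text{if }q\le p/4, \tag{3}
$$

$$
\kappa_b\le\log\frac{2(p+q)}{|b\cdot\alpha|}. \tag{4}
$$

Lemma 1 turns a cover of small total cost into a lower bound on the error. By [13], every cover has $\gtrsim d^{n/(n-1)}$ elements. However, if $\alpha_n=1$ and $\alpha_1$ is large, then (3) makes many normals nearly free. Lemma 2 shows that few others are needed.

### Exact and Approximate Zeros

For upper bounds we restrict the moment function to a two-dimensional plane through $\alpha$, where library rays become zeros of a function of one variable. This suffices for $n=2$. For $n=3$, a plane through $\alpha$ may contain too few library rays. We then intersect it with many other planes that contain many rays. Each intersection is an approximate zero, and we interpolate at these points.

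## Results

The bounds below are stated formally and proved in the appendix as Theorems 4, 7 and 8.

### The Monomial Library

The worst-case error satisfies

$$
\begin{aligned}
c\,d^{4/3}&\le\log(1/E_d)\le C\,d^{4/3} &&(n=2),\\
c\,d^{16/15}/\log d&\le\log(1/E_d)\le C\,d^{16/15}\log d &&(n=3),\\
c\,d&\le\log(1/E_d)\le C\,d\log^2d &&(n=4),\\
c\,d&\le\log(1/E_d)\le C\,d &&(n\ge5).
\end{aligned} \tag{5}
$$

The right-hand inequalities hold even with $\operatorname{dist}_2(f_R,\mathcal K_d)$ in place of $E_d$. For $n\ge5$ the constant $C$ depends only on $R$. In those dimensions, multiplying the degree by a factor that depends only on $R$ lets polynomial regression match the worst-case accuracy of KANDy for all large $d$.

The exponent $16/15$ comes from monomials $x_1^kx_2^ax_3$ with $a\approx d^{4/5}$. Up to logarithms in the exponent, the hardest of them are approximated to within $\exp(-d^{8/5}/\sqrt k)$. This balances their coefficient, roughly $R^{-k}$, at $k\approx d^{16/15}$.

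### The Shifted Library

For every $n\ge2$,

$$
\log(1/E_d^+)\asymp d^{\,n/(n-1)}. \tag{6}
$$

The full library has $\asymp d^n$ terms. Table 1 converts (5) and (6) into the size of the smallest full library with worst-case error $e^{-D}$.

| Dimension | Polynomial regression | KANDy | Shifted KANDy |
|---|---|---|---|
| $2$ | $D^2$ | $D^{3/2}$ | $D$ |
| $3$ | $D^3$ | $D^{45/16+o(1)}$ | $D^2$ |
| $4$ | $D^4$ | $D^{4+o(1)}$ | $D^3$ |
| $n\ge5$ | $D^n$ | $D^n$ | $D^{n-1}$ |

*Table 1. Order of the library size needed on $\mathcal F_R$ as $D\to\infty$.*

## Discussion

On the unit cube with a monomial library, learned edges improve the worst-case exponent in dimensions two and three only. The lower bounds allow all continuous edges, so no spline grid, optimizer or rollout loss can avoid them. They also hold for every sublibrary, and on larger domains such as $[-1,1]^n$.

The loss comes from the coordinate hyperplanes, as does the obstruction for $xy$ in [1]. A polynomial space is translation invariant, but the KANDy space is not. Moving the data into the interior of the positive orthant before lifting saves a full power of $D$ over regression.

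Our upper bounds are existence statements. They do not control the size of the edges, the number of knots, or sensitivity to noise. The lower bounds do not cover libraries with other features, such as the trigonometric lift used for the Ikeda map in [1], or errors measured only on an attractor. We leave open whether the logarithmic factors for $n=3,4$ can be removed.

## References

1. K. Slote, J. Fish, E. Bollt. KANDy: Kolmogorov-Arnold networks and dynamical system discovery. arXiv:2602.20413, 2026.
2. S. L. Brunton, J. L. Proctor, J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *PNAS* 113, 2016.
3. Z. Liu et al. KAN: Kolmogorov–Arnold networks. *ICLR*, 2025.
4. K. Slote, E. Bollt, J. Fish. Deep-Koopman-KANDy. arXiv:2605.06000, 2026.
5. K. Slote, J. Fish. Higher-order Kolmogorov-Arnold networks for dynamics. arXiv:2610.02637, 2026.
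6. A. A. Howard, N. Zolman, B. Jacob, S. L. Brunton, P. Stinis. SINDy-KANs. arXiv:2603.18548, 2026.
7. Y. Ni, Y. Guo, J. Luo, W. Wu, L. Huang. Kolmogorov–Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480, 2026.
8. V. Ya. Lin, A. Pinkus. Fundamentality of ridge functions. *J. Approx. Theory* 75, 1993.
9. V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.
10. P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
11. P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
12. A. Kroó. A geometric approach to the multivariate Müntz problem. *Proc. Amer. Math. Soc.* 121, 1994.
13. I. Bárány, G. Harcos, J. Pach, G. Tardos. Covering lattice points by subspaces. *Period. Math. Hungar.* 43, 2001.
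14. E. M. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.
15. J. W. S. Cassels. *An Introduction to the Geometry of Numbers*. Springer, 1959.

## Proofs

**Lemma 1.** *For every cover $\mathcal B$ and every $\alpha\in\mathbb N^n$, with costs evaluated at $\alpha$,*

$$
\log\frac1{\operatorname{dist}_2(f_R,\mathcal K_d)}\le(1+\log R)|\alpha|+2\sum_{b\in\mathcal B}\kappa_b .
$$

*Proof.* If $\operatorname{Re}z_i>-1/2$ for all $i$, then $p$ and $q$ have positive real parts. So does the quotient of their principal square roots. Hence $B_b$ is holomorphic there and $|B_b|\le1$. Apply (1) to

$$
G(z)=\prod_i(z_i+1)^{-1}\prod_{b\in\mathcal B}B_b(z)^2 .
$$

For $\beta\in A_d$ and $j\in\mathbb N$ we have $\int g\,(x^\beta)^j\,dx=G(j\beta)=0$. By the Weierstrass theorem, $g$ annihilates $\mathcal K_d$. Since $G\ge0$ on $\mathbb N^n$,

$$
\operatorname{dist}_2(f_R,\mathcal K_d)\ge\int g f_R\,dx=\sum_\nu R^{-|\nu|}G(\nu)\ge R^{-|\alpha|}G(\alpha).
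$$

Finally, $\prod_i(\alpha_i+1)\le e^{|\alpha|}$. ∎

**Lemma 2.** *Let $m\ge2$ and $Q\ge1$ be integers, and let $h\ge1$ satisfy $h^{m-1}\le Q$. There are a positive integer $T\lesssim Q/h^{m-1}$ and a set $S\subset\mathbb Z^m\cap[T,2T]^m$ of size $\lesssim Q\log(2Q)$ with the following property. For every integer $r\in[Q,2Q)$ and every $\gamma\in\mathbb Z^m$, the congruence $v\cdot\gamma\equiv0\pmod r$ has a solution with $v\in S$ or with $0<\|v\|\le h$. The constants depend only on $m$.*

*Proof.* Put $T=3\lceil mQ/h^{m-1}\rceil$. The solutions form a lattice $\Lambda$ of index less than $2Q$ in $\mathbb Z^m$. Suppose $\lambda_1>h$. Minkowski's theorem gives $\lambda_m\le2Q/h^{m-1}$. Rounding coordinates with respect to $m$ independent lattice vectors of norm at most $\lambda_m$ shows that every coset of $\Lambda$ has a representative of norm at most $m\lambda_m/2\le T/3$.

Some coset contains at least $(T/3+1)^m/(2Q)$ integer points of $[4T/3,5T/3]^m$. Subtracting its representative shows that $\Lambda$ contains at least a fraction $3^{-m}/(2Q)$ of $\mathbb Z^m\cap[T,2T]^m$.

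Draw $\lceil2\cdot3^m(m+1)Q\log(2Q)\rceil$ independent uniform points from that set. They all miss $\Lambda$ with probability at most $(2Q)^{-m-1}$. There are fewer than $(2Q)^{m+1}$ pairs $(r,\gamma\bmod r)$. Hence some draw meets every such lattice with $\lambda_1>h$. ∎

**Lemma 3.** *Let $v_1,\dots,v_N\in\mathbb R^m$ be nonzero, let $w_1,\dots,w_N\in\mathbb R$, and let $K\ge N$ be an integer. Some $a\in\mathbb Z^m\cap[K,2K]^m$ satisfies*

$$
\prod_j\frac{|v_j\cdot a-w_j|}{K\|v_j\|}\ge(4em^2)^{-N}.
$$

*Proof.* Let $P(a)=\prod_j(v_j\cdot a-w_j)$. The Mahler measure of a polynomial is the geometric mean of its modulus on the unit torus. It is multiplicative and is at most the sum of the absolute values of the coefficients. For the linear form $v\cdot a$ it is at least $\|v\|$, by Jensen's formula. The leading form of $P$ has at most $m^N$ monomials, so it has a coefficient $P_\nu$ with $|\nu|=N$ and $|P_\nu|\ge m^{-N}\prod_j\|v_j\|$.

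Take the mixed forward difference of $P$ of order $\nu$ at $(K,\dots,K)$, with step $s=\lfloor K/N\rfloor\ge K/(2N)$. It equals $\nu!\,s^NP_\nu$. It is also a combination of values of $P$ on $\mathbb Z^m\cap[K,2K]^m$ with total absolute weight $2^N$. Now use $\nu!\ge N!/m^N\ge(N/(em))^N$. ∎

**Theorem 4.** *The quantity $\log(1/\operatorname{dist}_2(f_R,\mathcal K_d))$ is at most $Cd^{4/3}$ for $n=2$, $Cd^{16/15}\log d$ for $n=3$, $Cd\log^2d$ for $n=4$, and $Cd$ for $n\ge5$. In the last case $C$ depends only on $R$. Consequently the right-hand inequalities in (5) hold.*

*Proof.* We apply Lemma 1. For $n\le5$ we choose $\alpha$ with $\alpha_n=1$, $\alpha_1\ge K$ and $|\alpha|\lesssim K$, where $K\ge48d$ is an integer specified below. The normal $e_n$ covers all $\beta$ with $\beta_n=0$, at cost $O(1)$.

*Dimension two.* Consider, for any $n$ and $1\le r_0\le d$, the normals $re_1-je_n$ with $1\le r\le r_0$ and $0\le j\le d$. They cover every $\beta$ with $1\le\beta_n\le r_0$. They have $p\ge rK$ and $q\le3d$, so by (3) their total cost is

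$$
\lesssim\sum_{r\le r_0}d\sqrt{\frac d{rK}}\lesssim d^{3/2}\sqrt{r_0/K}. \tag{7}
$$

For $n=2$, take $r_0=d$, $K=\lceil48d^{4/3}\rceil$ and $\alpha=(K,1)$.

*A cover for $n=3,4,5$.* Let $\theta=2/5,\ 1/4,\ 2/11$ respectively. For each $Q=1,2,4,\dots$ with $Q\le d$, apply Lemma 2 with $m=n-1$ and $h=Q^\theta$. Include the following integer normals $b=(v,-w)$:

- *short normals*, with $0<\|v\|\le h$ and $|w|\le\|v\|d/Q$;
- *long normals*, with $v\in S$ and $0\le w\le2Td/Q$.

If $\beta=(\gamma,r)\in A_d$ and $Q\le r<2Q$, then Lemma 2 supplies $v$ such that $(v,-v\cdot\gamma/r)$ is one of these normals. Together with $e_n$, they therefore form a cover.

At scale $Q$ the number of short normals is

$$
\lesssim h^nd/Q=d\,Q^{n\theta-1}. \tag{8}
$$

There are $\lesssim Td\log(2Q)$ long normals. Each has $p\ge TK$ and $q\le12Td/Q$. By (3), their total cost is

$$
\lesssim Td\log(2Q)\sqrt{\frac d{QK}}\lesssim d^{3/2}K^{-1/2}\,Q^{1/2-(n-2)\theta}\log(2Q). \tag{9}
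$$

*Dimensions four and five.* Let $N$ be the total number of short normals, and put $K=\max\{N,48d\}$. Choose $a$ by applying Lemma 3 to the short normals, and set $\alpha=(a,1)$. Each short normal has $p+q\lesssim K\|v\|$. By (4), their total cost is $O(N)$.

For $n=5$ the powers of $Q$ in (8) and (9) are $-1/11$ and $-1/22$. The sums over $Q$ converge, so $N$, $K$ and the total cost are $O(d)$. For $n=4$ both powers are zero. Then $N,K\lesssim d\log d$, and the total cost is $O(d\log^2d)$.

*Dimensions above five.* Pad the five-dimensional normals and $\alpha$ with zeros. This gives a cover with the same costs and the same $|\alpha|$.

*Dimension three.* Put $a=\lceil d^{4/5}\rceil$ and $K=\lceil C_0d^{16/15}\rceil$, with $C_0\ge48$. We take $\alpha=(k,a,1)$ for an integer $k\in[K,2K]$ chosen below. The power of $Q$ in (9) is $1/10$, so the long normals cost $\lesssim d^{8/5}K^{-1/2}\log d$ in total.

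Consider the short normals with $v_1\ne0$, changing signs so that $v_1>0$. They have $p\ge v_1K$ and $q\le3h(a+d/Q)$. Hence, for every $k$,

$$
\sqrt{q/p}\le\omega_b:=\sqrt{\frac{3h(a+d/Q)}{v_1K}} .
$$

Summing over $v_1,v_2,w$ and then over $Q$ gives

$$
\sum\omega_b\lesssim\sum_Q\frac{h^3d}Q\sqrt{\frac{a+d/Q}K}
\lesssim K^{-1/2}\sum_Q\big(d^{7/5}Q^{1/5}+d^{3/2}Q^{-3/10}\big)\lesssim d^{8/5}K^{-1/2}.
$$

Fix $C_0$ so large that $\sum\omega_b\le K/2$. Then at most $K$ of these normals have $\omega_b>1/2$, and each is orthogonal to $\alpha$ for at most one value of $k$. Among the $K+1$ values of $k$, choose one for which none of them is. By (4) each of them costs $O(\log d)$, because $b\cdot\alpha$ is a nonzero integer. By (3) each normal with $\omega_b\le1/2$ costs at most $3\omega_b$. Thus the short normals with $v_1\neq0$ cost $O(K\log d)$.

There are $\lesssim\sum_Qh^2d/Q\lesssim d$ short normals with $v_1=0$. Those not orthogonal to $\alpha$ cost $O(\log d)$ each. The others are multiples of $(0,1,-a)$, and we delete them. Any $\beta$ left uncovered has $\beta_2=a\beta_3$, and hence $1\le\beta_3\le d/a$. By (7), these exponents can be covered at cost $\lesssim d^2/\sqrt{aK}\le d^{8/5}K^{-1/2}$.

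All of these costs, and $|\alpha|$, are $O(d^{16/15}\log d)$. ∎

For the upper bounds, let $\mu$ be a real measure on $[0,1]^n$ of total variation at most one that annihilates $\mathcal K_d$. Put

$$
L(z)=\int x^z\,d\mu\qquad(\operatorname{Re}z_i>0\text{ for all }i),
$$

where $x^z=0$ if some $x_i=0$. Then $L$ is holomorphic and $|L|\le1$. Call a vector *positive* if all its entries are positive. For positive $\beta\in A_d$ and $s>0$ we have $L(s\beta)=0$, since $x^{s\beta}=(x^\beta)^s$. For positive $\alpha\in\mathbb N^n$, the Hahn–Banach theorem gives

$$
\operatorname{dist}_\infty(x^\alpha,\mathcal K_d)=\sup_\mu|L(\alpha)|. \tag{10}
$$

For positive vectors define $\rho(y,\beta)=\max_{i,j}\,y_i\beta_j/(y_j\beta_i)$. Its logarithm is Hilbert's projective distance.

**Lemma 5.** *Suppose a two-dimensional subspace contains a positive vector $y$ and $N$ pairwise nonproportional positive elements $\beta\in A_d$, each with $\rho(y,\beta)\le\rho_0$. Then $|L(y)|\le\exp(-2N/\sqrt{\rho_0})$.*

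*Proof.* The subspace meets the closed positive orthant in a cone with two extreme rays. Choose generators $y',y''$ with $y=y'+y''$. The function $g(\zeta)=L(\zeta y'+\zeta^{-1}y'')$ is holomorphic and bounded by one on $\operatorname{Re}\zeta>0$.

Each $\beta$ is a positive multiple of $\zeta_\beta y'+\zeta_\beta^{-1}y''$ for some $\zeta_\beta>0$. These numbers are distinct zeros of $g$. Each of $y',y''$ has a zero coordinate, and comparing those two coordinates gives $\rho(y,\beta)\ge\max\{\zeta_\beta^2,\zeta_\beta^{-2}\}$. Apply (2) with $\lambda=1$. ∎

**Lemma 6.** *(i) Fix $C_1$. Suppose two intervals of $X$ and $Y$ integers lie in $[-C_1X,C_1X]$ and $[-C_1Y,C_1Y]$ respectively. If $\min\{X,Y\}$ is large, then at least half of the pairs in their product are coprime.*

*(ii) Let $b\in\mathbb Z^3$ be primitive, with $|b|\le2d^{4/5}$. Every Euclidean disc of radius $d/20$ in $b^\perp\cap[0,d]^3$ contains $\gtrsim d^2/|b|$ primitive integer points.*

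*Proof.* (i) At most $X+Y$ pairs have a zero entry. Every other pair that is not coprime has a common prime factor $\ell\le C_1\min\{X,Y\}$. The number of these is at most

$$
\sum_\ell(X/\ell+1)(Y/\ell+1)\le0.46\,XY+O\big((X+Y)\log\min\{X,Y\}\big).
$$

(ii) The lattice $\mathbb Z^3\cap b^\perp$ has covolume $\asymp|b|$. A reduced basis $e,e'$ has angle between $60^\circ$ and $120^\circ$, and $|e||e'|\asymp|b|$. In this basis the disc contains a box with sides $\asymp d/|e|$ and $\asymp d/|e'|$, whose coordinates are of at most the same orders. Both sides are $\gtrsim d^{1/5}$, so (i) applies. ∎

**Theorem 7.** *We have $E_d\le\exp(-cd^{4/3})$ for $n=2$, $E_d\le\exp(-cd^{16/15}/\log d)$ for $n=3$, and $E_d\le e^{-cd}$ for every $n$.*

*Proof.* Since $\mathcal K_d$ is a linear space, for every $k>0$,

$$
E_d\le C\max_{|\alpha|\le k}\operatorname{dist}_\infty(x^\alpha,\mathcal K_d)+Ce^{-ck}. \tag{11}
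$$

Taking $k=d$ proves the last claim.

*Dimension two.* Monomials in at most one variable lie in $\mathcal K_d$. If $\alpha$ is positive, then the $\gtrsim d^2$ coprime pairs $\beta\in[d/4,d/2]^2$ have $\rho(\alpha,\beta)\le2|\alpha|$. Lemma 5 and (10) give

$$
\operatorname{dist}_\infty(x^\alpha,\mathcal K_d)\le\exp\big(-cd^2/\sqrt{|\alpha|}\big). \tag{12}
$$

Take $k=d^{4/3}$ in (11).

*Dimension three.* Take $k=d^{16/15}$. Exponents with a zero entry are handled by the two-variable case, including (12). By symmetry, (10) and (11), it remains to prove

$$
|L(\alpha)|\le3\exp\Big(-\frac{c\,d^{8/5}}{\sqrt{a_1}\,\log d}\Big) \tag{13}
$$

for integer $\alpha=(a_1,a_2,a_3)$ with $k\ge a_1\ge a_2\ge a_3\ge1$. Write $a_2/a_3=u/u'$ in lowest terms.

*Case 1: $u\le d^{4/5}$.* The plane with normal $(0,u',-u)$ contains $\alpha$. Its points have the form $\big(s,\ tu/(u+u'),\ tu'/(u+u')\big)$. Consider the disc of radius $d/20$ centered at $s=t=d/3$. On this disc $s,t\asymp d$ and $s+t\le d$. By Lemma 6 it contains $\gtrsim d^2/u$ primitive positive elements $\beta\in A_d$. Each has $\rho(\alpha,\beta)\lesssim a_1/a_2\le a_1/u$. Lemma 5 gives $|L(\alpha)|\le\exp(-cd^2/\sqrt{ua_1})$, which implies (13).

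*Case 2: $u>d^{4/5}$.* Put $\lambda=\sqrt{a_1/a_2}\ge1$, and define

$$
y(\zeta)=\lambda\,(\zeta a_2,\ a_2/\zeta,\ a_3/\zeta),\qquad g(\zeta)=L(y(\zeta)).
$$

Then $g$ is holomorphic and bounded by one on $\operatorname{Re}\zeta>0$, and $g(\lambda)=L(\alpha)$.

Let $H=\lfloor d^{2/5}/2\rfloor$. By Lemma 6(i) there are $\gtrsim H^3$ primitive vectors $b=(b_1,-b_2,-b_3)$ with $b_1,b_2,b_3\in[H,2H]$. Each is orthogonal to $y(\zeta_b)$, where $\zeta_b>0$ and

$$
\zeta_b^2=\frac{b_2a_2+b_3a_3}{b_1a_2}\in[1/2,4].
$$

*The points $\zeta_b$ are separated.* Suppose $b\ne b'$ and $\zeta_b=\zeta_{b'}$. Then $b\times b'$ is a nonzero multiple of $y(\zeta_b)$. Its last two entries form a nonzero integer multiple of $(u,u')$. But they are at most $3H^2<u$ in absolute value, a contradiction. Hence $|\zeta_b^2-\zeta_{b'}^2|\ge1/(4H^2a_2)\ge d^{-2}$, and

$$
\frac{|\zeta_b-\zeta_{b'}|}{\zeta_b+\zeta_{b'}}\ge d^{-3}. \tag{14}
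$$

*The points $\zeta_b$ are approximate zeros.* In $b^\perp$, take the disc of radius $d/20$ centered at $\frac d{10}\big((b_2+b_3)/b_1,1,1\big)$. Its points have all entries in $[d/20,9d/20]$, with sum below $d$. By Lemma 6 it contains $\gtrsim d^2/H$ primitive elements $\beta\in A_d$. Each has $\rho(y(\zeta_b),\beta)\lesssim a_2$. Lemma 5 gives

$$
|g(\zeta_b)|\le e^{-\sigma},\qquad\sigma=c_1d^{8/5}/\sqrt{a_2},
$$

for an absolute constant $c_1>0$. Since $d^{4/5}<a_2\le k$, we have $d^{16/15}\lesssim\sigma\lesssim H^3$.

*Interpolation.* We may therefore select $N=\lfloor\sigma/(8\log d)\rfloor$ of the points $\zeta_b$. Call them $\zeta_1,\dots,\zeta_N$, and put

$$
M_i(\zeta)=\frac{\zeta-\zeta_i}{\zeta+\zeta_i},\qquad
J(\zeta)=\sum_jg(\zeta_j)\prod_{i\ne j}\frac{M_i(\zeta)}{M_i(\zeta_j)} .
$$

By (14), $|J|\le Nd^{3N}e^{-\sigma}\le e^{-\sigma/2}$ on the half-plane. The function $(g-J)/2$ is bounded by one and vanishes at every $\zeta_j$. Also $\min\{\lambda/\zeta_j,\zeta_j/\lambda\}\ge1/(2\lambda)$. By (2),

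$$
|L(\alpha)|\le e^{-\sigma/2}+2e^{-N/\lambda}\le3e^{-N/\lambda}.
$$

Since $N/\lambda\gtrsim d^{8/5}/(\sqrt{a_1}\log d)$, this proves (13). ∎

**Theorem 8.** *For every $n\ge2$, $\exp(-Cd^{n/(n-1)})\le E_d^+\le\exp(-cd^{n/(n-1)})$.*

*Proof.* Put $t_i=\log(1+x_i)$. Then $\mathcal K_d^+$ is the space of sums $\sum_{\beta\in A_d}\psi_\beta(\beta\cdot t)$ on $[0,\log2]^n$.

*Upper bound.* Choose a prime $\ell$ between $\frac12(d/n)^{n/(n-1)}$ and $(d/n)^{n/(n-1)}$. We claim that a nonzero form $P$ of degree $j$ that vanishes on $A_d$ has $j\ge\ell/2^n$.

The vanishing conditions are linear with rational coefficients, so we may assume that $P$ has coprime integer coefficients. The form

$$
\widetilde P(z)=\prod_{\epsilon\in\{\pm1\}^n}P(\epsilon_1z_1,\dots,\epsilon_nz_n)
$$

is nonzero modulo $\ell$, and it vanishes at every integer point with $|z|\le d$.

Let $a\in\mathbb Z^n$ be nonzero modulo $\ell$. The lattice $\mathbb Za+\ell\mathbb Z^n$ has determinant $\ell^{n-1}$. By Minkowski's theorem it contains $z\ne0$ with $\|z\|\le\ell^{(n-1)/n}$. Then $|z|\le d$. Since $\|z\|<\ell$, the point $z$ is a nonzero multiple of $a$ modulo $\ell$. By homogeneity, $\widetilde P$ vanishes on all of $\mathbb F_\ell^n$. Its degree $2^nj$ is therefore at least $\ell$, which proves the claim.

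For $j<\ell/2^n$, it follows that the powers $(\beta\cdot t)^j$ span all forms of degree $j$. Indeed, a nonzero functional $\phi$ annihilating them would give the nonzero form $P(z)=\phi((z\cdot t)^j)$ vanishing on $A_d$. Thus $\mathcal K_d^+$ contains every polynomial in $t$ of degree below $\ell/2^n$.

Choose a Bernstein ellipse around $[0,\log2]$, with parameter $\tau>1$, within which $|e^t-1|\le(1+R)/2$. The functions $f(e^{t_1}-1,\dots,e^{t_n}-1)$, for $f\in\mathcal F_R$, are holomorphic and uniformly bounded on the product of these ellipses. By Cauchy's estimate, their Chebyshev coefficients of index $\nu$ are $O(\tau^{-|\nu|})$. Truncation gives $E_d^+\le Ce^{-c\ell}$.

*Lower bound.* Let $h=\lceil d^{1/(n-1)}\rceil$. For $\beta\in A_d$, the map $v\mapsto v\cdot\beta$ takes at most $hd+1<(h+1)^n$ values on $\{0,\dots,h\}^n$. Hence the nonzero integer vectors with $\|b\|\le h$ form a cover, of size $N\lesssim d^{n/(n-1)}$.

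For each of them put $s_b=b/(4N\|b\|)$ and $\Delta_bg(t)=\frac12\big(g(t+s_b)-g(t-s_b)\big)$. Define

$$
\phi(g)=\Big(\prod_b\Delta_b\Big)g\,(1/3,\dots,1/3).
$$

This functional uses only points of $[1/12,7/12]^n\subset[0,\log2]^n$. It has norm at most one and annihilates $\mathcal K_d^+$. By Lemma 3 with $K=N$, some integer $\alpha\in[N,2N]^n$ satisfies

$$
|\phi(e^{\alpha\cdot t})|\ge\prod_b|\sinh(\alpha\cdot s_b)|\ge\prod_b\frac{|\alpha\cdot b|}{4N\|b\|}\ge(16en^2)^{-N}.
$$

Finally, $e^{\alpha\cdot t}=(1+x)^\alpha$, and $(1+R)^{-|\alpha|}(1+x)^\alpha\in\mathcal F_R$ by the binomial theorem. Since $|\alpha|\le2nN$, we obtain $E_d^+\ge e^{-CN}$. ∎
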